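# The scalarized Fermat rule on nonseparable Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Fermat's rule in the scalarized fuzzy form $0\in\partial_c(c^*\circ f)(x)+\varepsilon B_{X^*}$ near a Pareto solution of a locally Lipschitz objective $f:X\to Y$. Unlike the coderivative rule of Zheng and Ng, it is not valid in general Banach spaces. It fails, for a suitable $Y$ with a solid ordering cone, whenever $X$ contains $\ell^1(\omega_1)$. For a Banach lattice $Y$ ordered by its positive cone, it holds on every $X$ if and only if $Y$ is an Asplund space. For $X=L^p[0,1]$ and $Y=L^q[0,1]$ with the usual order, it fails exactly when $p=q=\infty$. The least density of a space $X$ on which it fails for some separable $Y$ is the covering number of the meager ideal. Hence its validity for $X=\ell^1(\omega_1)$ and $Y=C[0,1]$ with the usual order is independent of ZFC.

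**Key words.** Fermat rule – Pareto solution – Clarke subdifferential – Scalarization – Asplund space – Baire category

**Mathematics Subject Classification:** 49J52, 90C29, 46B26, 03E17

## 1. Introduction

This paper is concerned with the vector optimization problem

$$C-\min_{x\in X}f(x),\tag{1.1}$$

where $X,Y$ are nonzero real Banach spaces, $f:X\to Y$ is locally Lipschitz, and $C\ne\{0\}$ is a closed convex pointed cone in $Y$. A point $\bar x$ is a *local Pareto solution* of (1.1) if

$$f(U)\cap(f(\bar x)-C)=\{f(\bar x)\}$$

for some neighborhood $U$ of $\bar x$. We write $C^+$ for the cone of functionals in $Y^*$ that are nonnegative on $C$, and $B_X$ for the closed unit ball of $X$.

Zheng and Ng [18] proved a Fermat rule for closed multifunctions $\Phi$ between arbitrary Banach spaces. For each $\varepsilon>0$ it gives a point $(x,y)$ of the graph within $\varepsilon$ of a given local Pareto solution, and a norm-one $c^*\in C^+$, such that

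$$0\in D_c^*\Phi(x,y)(c^*+\varepsilon B_{Y^*})+\varepsilon B_{X^*}.\tag{1.2}$$

Here $D_c^*$ is the coderivative associated with Clarke's normal cone. Later work has treated constraints, other solution concepts and general preferences, again through normals to the graph (see [1, 5]).

One can apply (1.2) to (1.1) with $\Phi=\{f\}$ or $\Phi=f+C$. In both cases the coderivative at $(x,f(x))$, evaluated at $c^*$, contains the Clarke subdifferential $\partial_c(c^*\circ f)(x)$, but it may be much larger. For example, let $f(x)=(x+2|x|,\,x-2|x|)$, $C=\mathbb R^2_+$ and $c^*=(\frac12,\frac12)$. Both coderivatives contain $0$ at the origin, although $(c^*\circ f)(x)=x$. So (1.2) does not assert that a weighted sum of the objectives is nearly stationary. That assertion is the following stronger one.

**Definition 1.1.** The *scalarized Fermat rule* holds for $(X,Y,C)$ if, for every locally Lipschitz $f:X\to Y$, every local Pareto solution $\bar x$ of (1.1) and every $\varepsilon>0$, there exist $x\in\bar x+\varepsilon B_X$ and $c^*\in C^+$ with $\|c^*\|=1$ such that

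$$0\in\partial_c(c^*\circ f)(x)+\varepsilon B_{X^*}.\tag{1.3}$$

An error in $c^*$, as in (1.2), would be absorbed by the last term. That term cannot be dropped: in the spirit of [18, Example 3.1], take the inclusion $f:\ell^1\to\ell^2$ and a ray $C$ not contained in $\ell^1$.

For finitely many objectives, multiplier rules with Clarke's subdifferential hold on every Banach space [4, 13]. For infinite dimensional $Y$, El Abdouni and Thibault [8] obtained scalarized rules under a compactness assumption on the difference quotients. Mordukhovich and Nghia [14] treated Lipschitz cone constraints on Asplund spaces, using weak\* approximation in $X^*$. Since Clarke's calculus and (1.2) place no restriction on the spaces, one might expect the same of (1.3).

We show that this is false, and we determine where the rule breaks down in three respects. Banach lattices are always ordered by their positive cones.

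**(A) Decision spaces.** If $X$ contains an isomorphic copy of $\ell^1(\omega_1)$, the rule fails for $Y=\ell^\infty(\omega_1)$. If $X$ contains $\ell^1(\mathfrak c)$, where $\mathfrak c=2^{\aleph_0}$, it fails for $Y=\ell^\infty$ and $Y=L^\infty[0,1]$. This applies to $X=L^\infty[0,1]$, $\ell^\infty$, $BV[0,1]$ and the space $M[0,1]$ of measures. Among the pairs $(L^p[0,1],L^q[0,1])$, only $(L^\infty,L^\infty)$ fails.

**(B) Objective spaces.** For a Banach lattice $Y$, the rule holds on every $X$ if and only if $Y$ is an Asplund space. Thus the Asplund property is necessary here even though the rule involves only Clarke's subdifferential.

**(C) Size.** For separable $Y$, the rule holds whenever the density of $X$ is less than $\operatorname{cov}(\mathcal M)$, the least number of meager sets that cover the real line. It fails for $X=\ell^1(\operatorname{cov}(\mathcal M))$ and $Y=C[0,1]$. If $Y$ is unrestricted, the corresponding threshold is $\aleph_1$.

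In each counterexample, (1.3) fails by a fixed margin at every point of $X$ and for every norm-one multiplier. Hence no subdifferential contained in Clarke's can restore the rule.

Section 3 contains the positive results and Section 4 the counterexamples. They are combined into the characterizations in Section 5.

## 2. Preliminaries

Let $\mathbb N=\{1,2,\dots\}$. The least cardinality of a dense subset of $X$ is denoted by $\operatorname{dens}X$, and the unit vectors of $\ell^1(\Gamma)$ by $e_\gamma$. For a locally Lipschitz $\varphi:X\to\mathbb R$, put

$$\varphi^\circ(x,v):=\limsup_{u\to x,\ t\downarrow0}\frac{\varphi(u+tv)-\varphi(u)}{t},$$

$$\partial_c\varphi(x):=\{x^*\in X^*:\ \langle x^*,v\rangle\le\varphi^\circ(x,v)\ \text{ for all }v\in X\}.$$

The function $\varphi^\circ$ is upper semicontinuous, and it is sublinear and continuous in $v$ [4].

**Lemma 2.1.** *Let $\varphi$ be locally Lipschitz and let $\varepsilon>0$.*

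*(i) If $\varphi^\circ(x,v)\le-\varepsilon$ for some $v\in B_X$, then $\|x^*\|\ge\varepsilon$ for all $x^*\in\partial_c\varphi(x)$.*

*(ii) If $\varphi^\circ(x,v)\ge-\varepsilon$ for all $v$ in a dense subset of the unit sphere, then $0\in\partial_c\varphi(x)+\varepsilon B_{X^*}$.*

*Proof.* Part (i) follows from the definition. In (ii), the continuous convex function $\varphi^\circ(x,\cdot)+\varepsilon\|\cdot\|$ is minimized at $0$, and the convex sum rule applies. □

We use Ekeland's principle in the following form. Let $\varphi$ be continuous on a closed ball $D$, let $a\in D$ satisfy $\varphi(a)\le\inf_D\varphi+\tau$, and let $\eta>0$. Then some $b\in D$ satisfies $\eta\|b-a\|\le\tau$ and $\varphi(u)\ge\varphi(b)-\eta\|u-b\|$ for all $u\in D$.

A Banach space is *Asplund* if each of its separable subspaces has a separable dual. The Fréchet subdifferential is denoted by $\hat\partial$. We need four known results.

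**Proposition 2.1** (Fabian [9]). *Let $g,m$ be Lipschitz functions on an Asplund space $Y$ such that $g+m$ is minimized at $0$. For every $\eta>0$ there are $y_1,y_2\in\eta B_Y$ with $0\in\hat\partial g(y_1)+\hat\partial m(y_2)+\eta B_{Y^*}$.*

**Proposition 2.2** (Rosenthal [17]; see [7, Chapter XI]). *Suppose that a uniformly bounded sequence of real functions on a set $T$ has no pointwise convergent subsequence. Then there are a subsequence $(u_j)$ and numbers $\alpha<\beta$ with the following property. For all disjoint finite sets $A,A'\subset\mathbb N$, some point of $T$ satisfies $u_j\ge\beta$ for $j\in A$ and $u_j\le\alpha$ for $j\in A'$.*

**Proposition 2.3** (Lotz; see [11, Section 5.4]). *A Banach lattice is Asplund if and only if it contains no isomorphic copy of $\ell^1$.*

The cardinal $\operatorname{cov}(\mathcal M)$ is also the least number of dense open subsets of $\mathbb N^{\mathbb N}$ with empty intersection. It lies between $\aleph_1$ and $\mathfrak c$, and it equals $\mathfrak c$ under Martin's axiom [2].

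**Proposition 2.4** (Miller [12] and Bartoszyński; see [2, Section 2.4]). *There is a family $\mathcal F\subset\mathbb N^{\mathbb N}$ of cardinality $\operatorname{cov}(\mathcal M)$ such that every $g\in\mathbb N^{\mathbb N}$ differs from some $\phi\in\mathcal F$ at all but finitely many places.*

The next lemma follows by a standard coding argument (cf. [2]).

**Lemma 2.2.** *For every $h:\mathbb N\to\mathbb N$ there is a set $\Gamma\subset\mathbb N^{\mathbb N}$ of cardinality $\operatorname{cov}(\mathcal M)$ with the following property. Whenever $H_n\subset\mathbb N$ and $|H_n|\le h(n)$ for all $n$, some $\gamma\in\Gamma$ satisfies $\gamma(n)\notin H_n$ for all $n$.*

*Proof.* Enlarge $\mathcal F$ by all finite modifications of its members. Its cardinality is unchanged, and now every $g$ differs everywhere from some $\phi\in\mathcal F$. Partition $\mathbb N$ into sets $I_n$ with $|I_n|=h(n)$, and fix bijections $\iota_n:\mathbb N^{I_n}\to\mathbb N$. Let $\Gamma$ consist of the sequences $\gamma_\phi(n):=\iota_n(\phi|_{I_n})$, $\phi\in\mathcal F$.

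Given $(H_n)$, the set $\iota_n^{-1}(H_n)$ has at most $|I_n|$ members. We can therefore define $g$ on each $I_n$ so that it agrees with each of these members at some point. If $\phi$ differs from $g$ everywhere, then $\gamma_\phi(n)\notin H_n$ for all $n$. □

## 3. Fermat rules for Lipschitz objectives

Ekeland's principle yields a set of multipliers that jointly prevents descent. The difficulty is to replace this set by a single multiplier.

**Definition 3.1.** Let $F\subset B_{Y^*}$ be nonempty, convex and weak\* compact, and let $x\in X$. The pair $(F,x)$ is *$\varepsilon$-blocking* for $f$ if there are $\sigma\in[0,\varepsilon)$ and $r>0$ such that

$$\max_{k\in F}\langle k,f(u)-f(x)\rangle\ge-\sigma\|u-x\|\quad\text{for all }u\in x+rB_X.\tag{3.1}$$

The first step uses a shifted cone, as in [18].

**Lemma 3.1.** *Let $\bar x$ be a local Pareto solution of (1.1), and let $\varepsilon,\delta>0$. There is an $\varepsilon$-blocking pair $(F_0,x_0)$ with $\|x_0-\bar x\|<\delta$ and $F_0\subset\{k\in C^+:\ \|k\|\ge\frac12\}$.*

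*Proof.* Put

$$\rho(y):=d(y,-C)=\max\{\langle k,y\rangle:\ k\in C^+\cap B_{Y^*}\}.$$

Take $c_0\in C$ with $\|c_0\|=1$ and a closed ball $D$ about $\bar x$ on which $\bar x$ is a Pareto solution. For $t>0$ let $\varphi(u):=\rho(f(u)-f(\bar x)+tc_0)$. Then $\varphi(\bar x)\le t$. Also $\varphi>0$ on $D$, since $\varphi(u)=0$ would force $f(u)=f(\bar x)$ and $c_0\in-C$.

For small $t$, Ekeland's principle gives an interior point $x_0$ of $D$ with $\|x_0-\bar x\|<\delta$ and

$$\varphi(u)\ge\varphi(x_0)-\tfrac\varepsilon2\|u-x_0\|\quad\text{for all }u\in D.$$

Let $y_0:=f(x_0)-f(\bar x)+tc_0$ and

$$F_0:=\{k\in C^+\cap B_{Y^*}:\ \langle k,y_0\rangle\ge\tfrac12\rho(y_0)\}.$$

Since $\langle k,y_0\rangle\le\|k\|\rho(y_0)$ for $k\in C^+$, every member of $F_0$ has norm at least $\frac12$.

Let $k_u$ attain the maximum defining $\varphi(u)$. If $\|f(u)-f(x_0)\|\le\frac14\rho(y_0)$, then $k_u\in F_0$. Moreover $\langle k_u,f(u)-f(x_0)\rangle\ge\varphi(u)-\varphi(x_0)$. This gives (3.1) with $\sigma=\varepsilon/2$. □

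Fix $\varepsilon>0$. For an open set $U\subset X$ and a unit vector $v$, define

$$G(U,v):=\{k\in B_{Y^*}:\ \langle k,f(u+tv)-f(u)\rangle\le-\varepsilon t\ \text{ whenever }t>0\text{ and }u,u+tv\in U\}.$$

This set is convex and weak\* compact. We show that it can be removed from any blocking pair. The use of a squared distance for this purpose is borrowed from locally uniformly rotund renorming (cf. [6, 16]).

**Lemma 3.2.** *Let $f$ be Lipschitz on an open set $U$ with constant $L>0$. Let $(F,x)$ be $\varepsilon$-blocking with $x\in U$, and let $\|v\|=1$. Then there is an $\varepsilon$-blocking pair $(F',x')$ with $x'\in U$ and $F'\subset F\setminus G(U,v)$.*

*Proof.* We may assume that $G:=G(U,v)$ is nonempty. The function $p(k):=d(k,G)$ is convex and at most $2$ on $B_{Y^*}$. It is weak\* lower semicontinuous, because $\{p\le a\}=G+aB_{Y^*}$ for $a\ge0$.

Take $\sigma,r$ as in (3.1) with $x+rB_X\subset U$. Choose $\sigma'\in(\sigma,\varepsilon)$ and $\lambda,\eta>0$ such that

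$$4\lambda<(\sigma'-\sigma)r,\qquad \eta L<\varepsilon-\sigma'.$$

The function

$$h(u):=\max_{k\in F}\big[\langle k,f(u)-f(x)\rangle-\lambda p(k)^2\big]$$

is $L$-Lipschitz on $U$. We have $h(x)\le0$, and $h(u)+\sigma\|u-x\|\ge-4\lambda$ on $x+rB_X$. Apply Ekeland's principle to $h+\sigma\|\cdot-x\|$ with the constant $\sigma'-\sigma$. It gives $x'$ with $\|x'-x\|<r$ and

$$h(u)\ge h(x')-\sigma'\|u-x'\|\quad\text{for all }u\in x+rB_X.\tag{3.2}$$

Put $q(k):=\langle k,f(x')-f(x)\rangle-\lambda p(k)^2$ and

$$F':=\{k\in F:\ q(k)\ge h(x')-\lambda\eta^2/4\}.$$

The function $q$ is concave and weak\* upper semicontinuous, and its maximum over $F$ is $h(x')$. So $F'$ is nonempty, convex and weak\* compact.

Let $k_u$ attain the maximum defining $h(u)$. Then

$$q(k_u)=h(u)-\langle k_u,f(u)-f(x')\rangle\ge h(x')-2L\|u-x'\|,$$

so $k_u\in F'$ for $u$ near $x'$. By (3.2),

$$\langle k_u,f(u)-f(x')\rangle=h(u)-q(k_u)\ge h(u)-h(x')\ge-\sigma'\|u-x'\|.\tag{3.3}$$

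Hence $(F',x')$ is $\varepsilon$-blocking.

For $k,k'\in F'$, convexity of $p$ gives

$$h(x')\ge q\Big(\frac{k+k'}2\Big)\ge\frac{q(k)+q(k')}2+\frac\lambda4\big(p(k)-p(k')\big)^2.$$

It follows that $|p(k)-p(k')|\le\eta$. If $F'$ met $G$, we would therefore have $F'\subset G+\eta B_{Y^*}$. For small $t>0$, every $k\in F'$ would then satisfy

$$\langle k,f(x'+tv)-f(x')\rangle\le(-\varepsilon+\eta L)t<-\sigma't.$$

This contradicts (3.3). □

**Theorem 3.1.** *Suppose that $\operatorname{dens}X<\operatorname{cov}(\mathcal M)$ and that at least one of $X$ and $Y$ is separable. Then the scalarized Fermat rule holds for $(X,Y,C)$, for every ordering cone $C$.*

*Proof.* Let $\bar x$ be a local Pareto solution and let $\varepsilon>0$. Choose $\delta\in(0,\varepsilon/3)$ so that $f$ is Lipschitz on $\bar x+3\delta B_X$, and take $(F_0,x_0)$ from Lemma 3.1.

The closed linear span $Y_0$ of $f(X)$ is separable. Hence the topology on $B_{Y^*}$ of pointwise convergence on $Y_0$ has a countable base $\mathcal O$, which we take to be closed under finite unions. In this topology, weak\* compact sets are compact and all the sets $G(U,v)$ are closed.

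We construct $\varepsilon$-blocking pairs $(F_s,x_s)$ indexed by the finite sequences $s$ of natural numbers, with $(F_0,x_0)$ at the empty sequence. Let $U_s$ be the open ball with center $x_s$ and radius $2^{-|s|}\delta$. Call an $\varepsilon$-blocking pair $(F',x')$ *admissible for $s$* if $F'\subset F_s$ and $x'\in U_s$.

For each $O\in\mathcal O$, choose an admissible pair with $F'\subset O$ if there is one. List the chosen pairs, with repetitions if necessary, as $(F_{si},x_{si})$, $i\in\mathbb N$. All the balls $U_s$ lie in $x_0+2\delta B_X$.

This countable tree has the following property for every unit vector $v$:

$$\text{for each }s\text{ there is }i\text{ such that }F_{si}\cap G(U_s,v)=\emptyset.\tag{3.4}$$

Indeed, Lemma 3.2 gives an admissible pair with $F'\cap G(U_s,v)=\emptyset$. By compactness, some $O\in\mathcal O$ contains $F'$ and misses $G(U_s,v)$. The pair chosen for this $O$ satisfies (3.4).

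Let $D$ be a dense subset of the unit sphere of $X$ with $|D|<\operatorname{cov}(\mathcal M)$. For $v\in D$ and $m\in\mathbb N$, the set

$$\{\omega\in\mathbb N^{\mathbb N}:\ F_{\omega|(n+1)}\cap G(U_{\omega|n},v)=\emptyset\ \text{ for some }n\ge m\}$$

is open, and it is dense by (3.4). There are fewer than $\operatorname{cov}(\mathcal M)$ of these sets, so some $\omega$ belongs to all of them. Put $x:=\lim_n x_{\omega|n}$, and use weak\* compactness to choose $k\in\bigcap_nF_{\omega|n}$. Then $\|x-\bar x\|<\varepsilon$, and the balls $U_{\omega|n}$ shrink to $x$.

Let $v\in D$. For infinitely many $n$ we have $k\notin G(U_{\omega|n},v)$. For these $n$ there are $t_n>0$ and $u_n$ with $u_n,u_n+t_nv\in U_{\omega|n}$ and

$$\langle k,f(u_n+t_nv)-f(u_n)\rangle>-\varepsilon t_n.$$

Since $u_n\to x$ and $t_n\to0$, we obtain $(k\circ f)^\circ(x,v)\ge-\varepsilon$. By Lemma 2.1(ii),

$$0\in\partial_c(k\circ f)(x)+\varepsilon B_{X^*}.$$

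As $k\in C^+$ and $\|k\|\ge\frac12$, (1.3) holds for $c^*=k/\|k\|$ with $2\varepsilon$ in place of $\varepsilon$. □

In particular, a counterexample requires a nonseparable $X$. It also requires a non-Asplund $Y$. The proof of this is a marginal function argument of a familiar kind, which we include because Section 5 depends on it.

**Theorem 3.2.** *If $Y$ is an Asplund space, the scalarized Fermat rule holds for $(X,Y,C)$, for every $X$ and every ordering cone $C$.*

*Proof.* Take $(F_0,x_0)$ from Lemma 3.1 with $\delta<\varepsilon/2$ small. Take $\sigma$ and $r<\varepsilon/2$ as in (3.1), with $f$ being $L$-Lipschitz on $x_0+rB_X$. After translations we may assume that $x_0=0$ and $f(0)=0$. Fix $\sigma'\in(\sigma,\varepsilon)$ and $\eta>0$ with

$$6\eta<(\sigma'-\sigma)r,\qquad\sigma'+2\eta L+\eta\le\varepsilon.$$

Define

$$g(y):=\max_{k\in F_0}\langle k,y\rangle,\qquad\psi(u,y):=\sigma'\|u\|+\|f(u)-y\|,\qquad m(y):=\inf_{\|u\|\le r}\psi(u,y).$$

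The functions $g$ and $m$ are $1$-Lipschitz and vanish at $0$. By (3.1),

$$g(y)+\psi(u,y)\ge(\sigma'-\sigma)\|u\|\quad\text{for }\|u\|\le r,\tag{3.5}$$

so $g+m\ge0$. All subgradients of $g$ lie in $F_0$. Hence Proposition 2.1 gives $y_2\in\eta B_Y$, $k\in F_0$ and $r_1\in(0,r/2)$ such that

$$m(y)\ge m(y_2)-\langle k,y-y_2\rangle-2\eta\|y-y_2\|\quad\text{for }\|y-y_2\|\le Lr_1.\tag{3.6}$$

Choose $0<\tau<\eta\min\{1,r_1\}$ and $u_0\in rB_X$ with $\psi(u_0,y_2)\le m(y_2)+\tau$. By (3.5), $(\sigma'-\sigma)\|u_0\|\le3\eta$, so $\|u_0\|<r/2$.

For $\|u-u_0\|\le r_1$, put $y:=y_2+f(u)-f(u_0)$. Then

$$m(y)\le\psi(u,y)\le m(y_2)+\tau+\sigma'\|u-u_0\|.$$

Together with (3.6), this gives

$$\langle k,f(u)-f(u_0)\rangle+(\sigma'+2\eta L)\|u-u_0\|\ge-\tau.$$

Apply Ekeland's principle to the left side with the constant $\eta$. We obtain $x$ with $\|x-u_0\|<r_1$ at which $k\circ f+\varepsilon\|\cdot-x\|$ has a local minimum. Now apply Lemma 2.1(ii) and normalize $k$ as in the preceding proof. □

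## 4. Failure of the rule in nonseparable spaces

Call a Lipschitz map $f:X\to Y$ a *strong counterexample* if $f(0)=0$, the origin is a local Pareto solution, and

$$\inf\{\|x^*\|:\ x\in X,\ c^*\in C^+,\ \|c^*\|=1,\ x^*\in\partial_c(c^*\circ f)(x)\}>0.$$

This property is unaffected by an equivalent renorming of $X$. An equivalent norm on a subspace extends to an equivalent norm on the whole space [6]. So when $X$ contains an isomorphic copy of $\ell^1(\Gamma)$, we may assume that the copy is isometric.

The constructions share one idea. Every small displacement is detected by some objective, yet each fixed weighted sum of the objectives overlooks one coordinate direction. The first lemma turns such a family on $\ell^1(\Gamma)$ into a counterexample on any larger space, by McShane's extension formula [10]. No projection onto $\ell^1(\Gamma)$ is needed.

**Lemma 4.1.** *Let $X$ contain $E=\ell^1(\Gamma)$ isometrically. Let $S$ be a set, and let $P:E\to\ell^\infty(S)$ be a $1$-Lipschitz map with nonnegative values. Suppose that:*

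*(a) $\|P(\xi)\|=\|\xi\|$ whenever $\|\xi\|\le1$.*

*(b) For each positive norm-one $\mu\in\ell^\infty(S)^*$, there are $\gamma\in\Gamma$ and $b_t\in\ell^\infty(S)$, $t>0$, such that*

$$P(\xi+te_\gamma)\le P(\xi)+b_t\ \text{ for all }\xi\in E,\qquad\langle\mu,b_t\rangle\le t/12.$$

*Then there is a strong counterexample $f:X\to\ell^\infty(S)$ with $f(\xi)=6P(\xi)-(\sum_\gamma\xi_\gamma)\mathbf 1$ for $\xi\in E$.*

*Proof.* Define

$$R(x)(s):=\inf_{\xi\in E}\big[P(\xi)(s)+\|x-\xi\|\big].$$

Then $R:X\to\ell^\infty(S)$ is a $1$-Lipschitz extension of $P$, and $R(x)\ge d(x,E)\mathbf 1$.

Let $\|x\|\le\frac12$. If $\xi\in E$ and $\|x-\xi\|\le\|x\|$, then $\|\xi\|\le1$, and (a) gives

$$\sup R(x)\ge\|\xi\|-\|x-\xi\|\ge\|x\|-2\|x-\xi\|.$$

Consequently

$$\sup R(x)\ge\max\{d(x,E),\ \|x\|-2d(x,E)\}\ge\|x\|/3.$$

Choose a norm-one $e^*\in X^*$ with $\langle e^*,e_\gamma\rangle=1$ for all $\gamma$, and put

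$$f(x):=6R(x)-\langle e^*,x\rangle\mathbf 1.$$

Then $f(0)=0$, and $\sup f(x)\ge\|x\|$ for $\|x\|\le\frac12$. So the origin is a local Pareto solution.

Let $\mu$ be positive with norm one, so that $\langle\mu,\mathbf 1\rangle=1$. Take $\gamma$ and $b_t$ from (b). Replacing $\xi$ by $\xi+te_\gamma$ in the definition of $R$ shows that $R(x+te_\gamma)\le R(x)+b_t$ for every $x\in X$. Thus

$$\langle\mu,f(x+te_\gamma)-f(x)\rangle\le-t/2\quad\text{for all }x\in X,\ t>0.$$

By Lemma 2.1(i), every Clarke subgradient of $\mu\circ f$ has norm at least $\frac12$. □

**Theorem 4.1.** *If $X$ contains an isomorphic copy of $\ell^1(\omega_1)$, there is a strong counterexample $f:X\to\ell^\infty(\omega_1)$.*

*Proof.* Let $\Gamma=\omega_1$. Let $S$ be the set of finitely supported functions $s:\Gamma\to\mathbb Q\cap[0,1]$ with $\sum_\gamma s_\gamma\le1$. Then $|S|=\aleph_1$. The map

$$P(\xi)(s):=\sum_{\gamma\in\Gamma}\min\{|\xi_\gamma|,s_\gamma\}$$

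is $1$-Lipschitz and nonnegative. It satisfies (a), because $s$ can approximate $|\xi|$ in $\ell^1(\Gamma)$ when $\|\xi\|\le1$.

Put $\pi_\gamma(s):=s_\gamma$. Then $P(\xi+te_\gamma)\le P(\xi)+\pi_\gamma$ for all $\xi$ and $t$. Every finite sum of distinct $\pi_\gamma$ is at most $\mathbf 1$. Hence $\sum_\gamma\langle\mu,\pi_\gamma\rangle\le1$ for each positive norm-one $\mu$. Since $\Gamma$ is uncountable, $\langle\mu,\pi_\gamma\rangle=0$ for some $\gamma$. So (b) holds with $b_t=\pi_\gamma$, and Lemma 4.1 applies. □

To obtain a separable range we split each coordinate into dyadic layers. For $t\ge0$ and $n\in\mathbb N$, let $\theta_n(t)$ be the length of $[0,t]\cap(2^{-n},2^{-n+1}]$. Each $\theta_n$ is nondecreasing, vanishes on $[0,2^{-n}]$ and is at most $2^{-n}$. Moreover,

$$\sum_n\theta_n(t)=\min\{t,1\},\qquad\sum_n|\theta_n(t)-\theta_n(t')|\le|t-t'|.\tag{4.1}$$

**Theorem 4.2.** *Let $\kappa=\operatorname{cov}(\mathcal M)$.*

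*(i) If $X$ contains an isomorphic copy of $\ell^1(\kappa)$, there are strong counterexamples from $X$ to $\ell^\infty$ and from $X$ to $L^\infty[0,1]$.*

*(ii) If $X$ contains a complemented copy of $\ell^1(\kappa)$, there is a strong counterexample from $X$ to $C[0,1]$.*

*Proof.* Take $\Gamma$ from Lemma 2.2 with $h(n)=12\cdot4^n$. Let $K$ be the set of sequences $s=(s_n)$ of subsets of $\mathbb N$ with $|s_n|\le2^n$. It is a compact subset of $\{0,1\}^{\mathbb N\times\mathbb N}$. Restriction to a countable dense subset $S$ identifies $C(K)$ with a subspace of $\ell^\infty(S)=\ell^\infty$.

Let $\chi_{n,i}\in C(K)$ be the indicator function of $\{s:\ i\in s_n\}$. Define $P:\ell^1(\Gamma)\to C(K)$ by

$$P(\xi):=\sum_{\gamma\in\Gamma}\sum_{n}\theta_n(|\xi_\gamma|)\,\chi_{n,\gamma(n)}.$$

By (4.1), the series converges absolutely and $P$ is $1$-Lipschitz.

If $\|\xi\|\le1$, the sets $s_n:=\{\gamma(n):\ |\xi_\gamma|>2^{-n}\}$ have at most $2^n$ elements. At the resulting point $s\in K$ we have $P(\xi)(s)=\|\xi\|$. This proves condition (a) of Lemma 4.1.

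Let $\mu$ be positive with norm one. For fixed $n$, finite sums of distinct $\chi_{n,i}$ are at most $2^n$, so $\sum_i\langle\mu,\chi_{n,i}\rangle\le2^n$. Therefore

$$H_n:=\{i:\ \langle\mu,\chi_{n,i}\rangle>2^{-n}/12\}$$

has at most $12\cdot4^n$ elements. Choose $\gamma\in\Gamma$ with $\gamma(n)\notin H_n$ for all $n$, and put

$$b_t:=\sum_n\min\{t,2^{-n}\}\,\chi_{n,\gamma(n)}.$$

Then $P(\xi+te_\gamma)\le P(\xi)+b_t$. The series for $b_t$ converges in norm, so

$$\langle\mu,b_t\rangle\le t\sum_n2^{-n}/12=t/12.$$

This proves (b), and Lemma 4.1 gives a strong counterexample $f:X\to\ell^\infty$.

Next, partition $[0,1]$ into sets $A_n$ of positive measure and define $T:\ell^\infty\to L^\infty[0,1]$ by $Ty:=\sum_ny_n\mathbf 1_{A_n}$. This operator is positive and preserves $\mathbf 1$, so $T^*$ maps positive norm-one functionals to positive norm-one functionals. Also $Ty\le0$ only if $y\le0$. Hence $T\circ f$ is a strong counterexample, which proves (i).

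For (ii), first let $X=\ell^1(\Gamma)$. Then $f$ takes values in $C(K)$. It is a strong counterexample into $C(K)$, since positive norm-one functionals on $C(K)$ extend to such functionals on $\ell^\infty(S)$. Embed $K$ in $[0,1]$. Extend each function on $K$ affinely across the gaps of $K$, and by constants beyond its extreme points. This operator from $C(K)$ to $C[0,1]$ has the three properties of $T$ used above, so we obtain a strong counterexample into $C[0,1]$.

For a general $X$ in (ii), compose this map with a bounded projection onto $\ell^1(\Gamma)$. The origin remains a local Pareto solution, and the descent inequality along $e_\gamma$ is preserved. □

The last construction applies to a prescribed objective space. It produces descent for all functionals, positive or not.

**Theorem 4.3.** *Suppose that $Y$ contains an isomorphic copy of $\ell^1$ and that $Y^*=C^+-C^+$. Then there are a set $\Gamma$ and a Lipschitz map $f:\ell^1(\Gamma)\to Y$ with $f(0)=0$ such that*

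$$d(f(x),-C)\ge\|x\|\quad\text{for }\|x\|\le1,\tag{4.2}$$

$$\|x^*\|\ge\|y^*\|\quad\text{for all }x\in\ell^1(\Gamma),\ y^*\in Y^*,\ x^*\in\partial_c(y^*\circ f)(x).\tag{4.3}$$

*In particular, $f$ is a strong counterexample. If $Y$ is separable, one can take $|\Gamma|=\mathfrak c$.*

*Proof.* Let $(u_j)\subset B_Y$ be equivalent to the unit vector basis of $\ell^1$. It has no weakly Cauchy subsequence. Since $Y^*=C^+-C^+$, no subsequence converges pointwise on $C^+\cap B_{Y^*}$.

Pass to a subsequence given by Proposition 2.2, and note that $\alpha\ge-1$. By weak\* compactness, for every $A\subset\mathbb N$ there is $k_A\in C^+\cap B_{Y^*}$ with

$$\langle k_A,u_j\rangle\ge\beta\ \ (j\in A),\qquad\langle k_A,u_j\rangle\le\alpha\ \ (j\notin A).$$

Put $\delta:=(\beta-\alpha)/2$. Partition $\mathbb N$ into finite sets $J_n$ with $|J_n|\ge2^{n+1}/\delta$, and define

$$w_j:=u_j-\frac1{|J_n|}\sum_{i\in J_n}u_i\qquad(j\in J_n).$$

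Then $\|w_j\|\le2$ and $\sum_{j\in J_n}w_j=0$.

Suppose that $|A\cap J_n|\le2^n$ for all $n$. Then the average of $\langle k_A,u_i\rangle$ over $J_n$ is at most $\alpha+2^{n+1}/|J_n|\le\alpha+\delta$. Hence

$$\langle k_A,w_j\rangle\ge\delta\quad\text{for all }j\in A.\tag{4.4}$$

Let $\Gamma$ be the set of triples $\gamma=(a,b,z)$ with $a,b\in\prod_nJ_n$ and $z\in B_Y$. It has cardinality $\mathfrak c$ when $Y$ is separable. With $t^\pm:=\max\{\pm t,0\}$, define

$$\phi_\gamma(t):=\frac2\delta\sum_n\big[\theta_n(t^+)w_{a(n)}+\theta_n(t^-)w_{b(n)}\big]-tz,\qquad f(x):=\sum_{\gamma\in\Gamma}\phi_\gamma(x_\gamma).$$

By (4.1), $f$ is well defined and Lipschitz with constant $4/\delta+1$.

Let $\|x\|\le1$. Form $A$ by including, for each $\gamma=(a,b,z)$ and each $n$, the index $a(n)$ if $x_\gamma>2^{-n}$ and the index $b(n)$ if $x_\gamma<-2^{-n}$. Then $|A\cap J_n|\le2^n$ for all $n$. By (4.1) and (4.4),

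$$\langle k_A,f(x)\rangle\ge2\|x\|-\|x\|.$$

This proves (4.2).

Now let $y^*\in Y^*$ and $z\in B_Y$. Since the $w_j$ sum to zero over each $J_n$, we can choose $a,b$ such that

$$\langle y^*,w_{a(n)}\rangle\le0\le\langle y^*,w_{b(n)}\rangle\quad\text{for all }n.$$

As $t$ increases, $\theta_n(t^+)$ does not decrease and $\theta_n(t^-)$ does not increase. So for $\gamma=(a,b,z)$,

$$\langle y^*,f(x+te_\gamma)-f(x)\rangle\le-t\langle y^*,z\rangle\quad\text{for all }x\text{ and all }t>0.$$

Lemma 2.1(i) and the supremum over $z$ give (4.3). □

*Remark.* For Lipschitz maps between finite dimensional spaces, condition (4.3) implies openness, by the coderivative criterion (see [15]). The map just constructed is not open, since $f(B_{\ell^1(\Gamma)})$ misses $-C\setminus\{0\}$. Thus this open mapping criterion already fails for maps from $\ell^1(\mathfrak c)$ to $\ell^1$.

The failure of the rule does not depend on nonsmoothness of the weighted sums.

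**Example 4.1.** Let $X=\ell^1(\omega_1)$, and let $K:=\{s\in[0,1]^{\omega_1}:\ \sum_\gamma s_\gamma\le1\}$ with the product topology. For $a\ge0$ put $\psi(t,a):=at^2/(a^2+t^2)$, with $\psi(0,0):=0$. This function is continuous and at most $|t|/2$. For each $a$ it is continuously differentiable and $1$-Lipschitz in $t$. Hence

$$f(x)(s):=\sum_\gamma\big[4\psi(x_\gamma,s_\gamma)-x_\gamma\big]$$

defines a Lipschitz map $f:X\to C(K)$. Taking $s=|x|$ shows that $\max f(x)\ge\|x\|$ for $\|x\|\le1$.

For every $\mu\in C(K)^*$ we have $(\mu\circ f)(x)=\sum_\gamma\varphi_\gamma(x_\gamma)$. The functions $\varphi_\gamma$ are uniformly Lipschitz, and they are continuously differentiable by dominated convergence. So $\mu\circ f$ is everywhere strictly differentiable in the sense of [4, 18].

If $\mu$ is a probability measure, then $\int s_\gamma\,d\mu=0$ for some $\gamma$, and for this $\gamma$ we have $\varphi_\gamma(t)=-t$. The derivative of $\mu\circ f$ therefore has norm at least $1$ at every point.

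## 5. Necessary and sufficient conditions for the rule

We now combine Sections 3 and 4.

**Theorem 5.1.** *(i) The least density of a Banach space $X$ for which the scalarized Fermat rule fails for some $Y$ and $C$ is $\aleph_1$.*

*(ii) The least density of a Banach space $X$ for which it fails for some separable $Y$ and some $C$ is $\operatorname{cov}(\mathcal M)$.*

*(iii) The rule holds for $X=\ell^1(\Gamma)$ and the lattice $Y=C[0,1]$ if and only if $|\Gamma|<\operatorname{cov}(\mathcal M)$.*

*Proof.* Theorem 3.1 gives the lower bounds and the sufficiency in (iii). Theorems 4.1 and 4.2(ii) give the remaining assertions. □

**Corollary 5.1.** *If ZFC is consistent, it neither proves nor refutes the scalarized Fermat rule for $X=\ell^1(\omega_1)$ and the lattice $Y=C[0,1]$.*

*Proof.* By Theorem 5.1(iii), the rule fails under the continuum hypothesis, and it holds under Martin's axiom with $\mathfrak c>\aleph_1$. □

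**Theorem 5.2.** *For a Banach lattice $Y$ ordered by its positive cone, the following are equivalent.*

*(a) The scalarized Fermat rule holds for every Banach space $X$.*

*(b) It holds for every space $X=\ell^1(\Gamma)$.*

*(c) $Y$ is an Asplund space.*

*If $Y$ is separable, these are also equivalent to the rule for the single space $X=M[0,1]$.*

*Proof.* Theorem 3.2 gives (c)⇒(a), and (a)⇒(b) is immediate. If $Y$ is not Asplund, it contains $\ell^1$ by Proposition 2.3. Its dual is a lattice, so $Y^*=C^+-C^+$. Theorem 4.3 then shows that (b) fails.

For separable $Y$ we may take $\Gamma=[0,1]$ in Theorem 4.3. Composing $f$ with the projection of $M[0,1]$ onto the purely atomic measures gives a strong counterexample on $M[0,1]$. □

**Theorem 5.3.** *Let $X$ be the dual of a separable Banach lattice. The following are equivalent.*

*(a) The scalarized Fermat rule holds on $X$ for all $Y$ and $C$.*

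*(b) It holds on $X$ for the lattice $Y=\ell^\infty$.*

*(c) $X$ is separable.*

*Proof.* Theorem 3.1 gives (c)⇒(a), and (a)⇒(b) is immediate. Suppose that $X$ is not separable. By Proposition 2.3 its predual contains $\ell^1$, so there is a bounded linear map of $X$ onto $\ell^\infty$.

The space $\ell^\infty$ contains $\ell^1(\mathfrak c)$: take the $\pm1$-valued sequences given by an independent family of $\mathfrak c$ subsets of $\mathbb N$. Uniformly bounded preimages of these sequences span a copy of $\ell^1(\mathfrak c)$ in $X$. Since $\operatorname{cov}(\mathcal M)\le\mathfrak c$, Theorem 4.2(i) shows that (b) fails. □

**Theorem 5.4.** *Let $1\le p,q\le\infty$. The scalarized Fermat rule holds for $X=L^p[0,1]$ and the lattice $Y=L^q[0,1]$ if and only if $(p,q)\ne(\infty,\infty)$.*

*Proof.* Theorem 3.1 covers $p<\infty$, and Theorem 3.2 covers $1<q<\infty$. For $p=q=\infty$ the rule fails by Theorem 4.2(i), because $L^\infty[0,1]$ contains $\ell^\infty$ and hence $\ell^1(\mathfrak c)$.

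It remains to treat $p=\infty$, $q=1$. We use Lindenstrauss's linearization method (cf. [3, Chapter 7]). Fix a locally Lipschitz $f$ and a point $\bar x$. Let $E\subset X$ be a nonzero finite dimensional subspace and let $\delta>0$ be small. For $y^*\in Y^*$ and $v\in E$, let $b_{E,\delta}(y^*,v)$ be the average over $\bar x+\delta B_E$ of the derivative of $y^*\circ f$ in the direction $v$.

By Rademacher's theorem, $b_{E,\delta}$ is a well defined bilinear form. It is bounded by a local Lipschitz constant of $f$, and

$$b_{E,\delta}(y^*,v)\le\sup_{\|u-\bar x\|\le\delta}(y^*\circ f)^\circ(u,v).$$

Take an ultrafilter limit as $E$ increases and $\delta\downarrow0$. By upper semicontinuity of $(y^*\circ f)^\circ$, this gives a bounded linear operator $T:Y^*\to X^*$ with

$$Ty^*\in\partial_c(y^*\circ f)(\bar x)\quad\text{for all }y^*\in Y^*.$$

Let $A_n\subset[0,1]$ be disjoint sets of positive measure. Their indicator functions are positive norm-one elements of $Y^*=L^\infty[0,1]$, and $\sum_nT\mathbf 1_{A_n}$ is weakly unconditionally Cauchy. The space $X^*$ is an abstract $L^1$-space, so it contains no copy of $c_0$. By the Bessaga–Pełczyński theorem [7, Chapter V], such a series converges in norm. Thus $\|T\mathbf 1_{A_n}\|\to0$, and (1.3) holds with $x=\bar x$. □

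*Remark.* These theorems do not classify all triples $(X,Y,C)$. In particular, we have not decided the case $X=L^\infty[0,1]$, $Y=C[0,1]$. Nor have we decided whether the rule holds on every $X$ when $Y$ is a non-Asplund space containing no copy of $\ell^1$. By Proposition 2.3, no such $Y$ is a Banach lattice.
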